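\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\title{Lower bounds for Prony's method on the sphere with exact data}
\author{Claude}
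\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Prony's method recovers a Dirac ensemble on the sphere from its moments up to degree $2n$ if the product of $n$ and the separation distance $q$ is large enough.
On the two-dimensional sphere and for small $q$, any constant above $4.81$ is known to suffice, whereas counting dimensions excludes only constants below $3.809\ldots$.
For every $\kappa<\sqrt2\,\pi=4.44\ldots$ and all sufficiently small $q$, we construct $q$-separated points whose spherical Fourier matrix is exactly rank deficient for all $n\le\kappa/q$.
Prony's method can therefore return spurious points in this range, even for exact moments of a positive measure.
The proof turns certain periodic configurations in Euclidean space into exact linear relations on the sphere, and it beats the dimension count on the spheres of dimension $3$, $8$, and $24$ as well.
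In these four dimensions and for small $q$, Prony's method needs in the worst case a constant factor more moments than are required to determine a measure among those with $q$-separated support.
\end{abstract}

\section{Introduction}

Let $\mu=\sum_{j=1}^M\hat f_j\delta_{x_j}$ be a Dirac ensemble on the unit sphere $\Sph^m\subset\R^{m+1}$ whose points have mutual distances larger than $q$.
Prony's method, in the form given by Kunis, M\"oller, and von der Ohe \cite{KMO}, arranges the moments of $\mu$ up to degree $2n$ in the matrix
\begin{equation*}
 \tilde H_n=Y_n^\top DY_n,\qquad D=\diag(\hat f_1,\dots,\hat f_M),
\end{equation*}
where $Y_n$ contains the values of the spherical harmonics of degree at most $n$ at the points $x_j$.
Its output is the common zero set of the polynomials in the kernel of $\tilde H_n$.
It is proved in \cite{KMO} that this output is correct if $Y_{n-1}$ has rank $M$, and by \cite{Ku09} this holds for $(n-1)q>2.5\pi(m+1)$.
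The same condition yields a dual certificate which is a sum of squares.
For large $n$, a theorem of Marzo and Pridhnani \cite{MaPr14} replaces the constant by any number above $2j_{m/2-1}$, where $j_\alpha$ is the first positive zero of the Bessel function $J_\alpha$.
On $\Sph^2$ this lowers it from $23.56$ to $4.81$.

We ask how much further the constant can be lowered.
On the torus, lower bounds come from equispaced points, see \cite[Rem.~2.6]{KMPO}.
The sphere has no such points, and the best bound we know of is the dimension count: a dense packing of $\Sph^2$ has more points than there are harmonics when $nq$ stays below $3.809\ldots$.
The necessary conditions in \cite{Ma07}, and the Euclidean results in \cite{OlUl12,ChMo21}, concern stability.
They do not produce a rank deficient matrix.
For instance, a fixed piece of a planar lattice copied to a small cap can make $Y_n$ ill conditioned, but any set of at most $n+1$ points has full rank.
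The theorems of \cite{KMO} are statements about exact data, so a lower bound for them needs an exact linear dependence.

We construct such dependences on $\Sph^2$ for $nq\le\kappa$, where $\kappa<\sqrt2\,\pi$ is fixed and $q$ is small.
This determines the optimal asymptotic constant up to a factor $1.083$.
The sphere is covered by grains of a square lattice with narrow gaps between them.
Each grain carries alternating weights which are very large, although their moments almost cancel.
Because the weights are large, small movements of the points have a large effect on the moments, and a fixed point argument removes the remaining error.
This last step follows the work of Bondarenko, Radchenko, and Viazovska on spherical designs \cite{BRV13,BRV15}; local lattice structure is also used for designs in the recent preprint \cite{Designs26}.

The construction works for suitable lattices in any dimension, and it beats the dimension count also for $m=3,8,24$.
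In these dimensions and for $m=2$, it shows that Prony's method can fail although the moments it uses determine the measure among all $q$-separated ones.
The dimension count is too weak to show this.
We also obtain two positive $q$-separated measures on $\Sph^2$ whose moments agree up to degree $(4\pi/\sqrt3-o(1))/q$ as $q\to0$.
This is an exact spherical version of the approximate planar example of Chen and Moitra \cite{ChMo21}.
Our proofs use compactness and do not say how small $q$ has to be.

\section{Preliminaries}

Throughout, $m\ge2$ and $\dist$ denotes geodesic distance.
A finite set $\Omega\subset\Sph^m$ is \emph{$q$-separated} if its smallest mutual distance satisfies $\sep(\Omega)>q$.
We write $\Pi_n$ for the space of real polynomials of degree at most $n$, restricted to the sphere.
The matrix $Y_n=Y_n(\Omega)$ represents the evaluation map $\Pi_n\to\R^\Omega$ in an orthonormal basis of spherical harmonics.
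Kernel vectors are identified with polynomials, and $\V(P)$ is the set of common zeros on the sphere of $P\subset\Pi_n$.

\begin{definition}
A \emph{relation of degree $n$} on $\Omega$ is a vector $c\in\R^\Omega$ with $\sum_{u\in\Omega}c_up(u)=0$ for all $p\in\Pi_n$.
\end{definition}

The relations of degree $n$ form a space of dimension $|\Omega|-\rank Y_n$.
For a differentiable function $f$, on a sphere or on $\R^m$, we abbreviate
\begin{equation*}
 Jf(x):=|f(x)|+|\nabla f(x)|.
\end{equation*}
Closed balls and caps are denoted by $B(x,T)$.
For a lattice $\Lambda\subset\R^m$, the length of a shortest nonzero vector is $\lambda(\Lambda)$, and the dual lattice is $\Lambda^*=\{k:k\cdot x\in\Z\text{ for all }x\in\Lambda\}$.

The Fourier transform is $\hat f(\xi)=\int f(x)\e^{-\ii\xi\cdot x}\dd x$.
Let $\B_r$ be the space of real continuous functions on $\R^m$ of at most polynomial growth whose distributional Fourier transform is supported in $B(0,r)$.
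These functions are analytic, and $\B_r\B_s\subset\B_{r+s}$.
We use three standard facts, see \cite[Ch.~6]{Bo54} for the univariate statements.
\begin{itemize}
\item[(F1)] If $g$ is entire of exponential type at most $r$ and $|g(t)|\le(1+|t|)^a$ on $\R$, then $|g(z)|\le C_a(1+|z|)^a\e^{r|\operatorname{Im}z|}$ for all complex $z$.
\item[(F2)] If $g$ is entire of exponential type, bounded on $\R$, and decays exponentially on a real half-line, then $g=0$. Indeed, otherwise $\int\log|g(t)|(1+t^2)^{-1}\dd t$ would be finite.
\item[(F3)] A real continuous function of polynomial growth lies in $\B_r$ if and only if its restriction to every line, parametrized by arc length, extends to an entire function of exponential type at most $r$. This follows from the Paley--Wiener--Schwartz theorem and Fubini's theorem.
\end{itemize}
By (F1), (F3), and Cauchy's estimates, a sequence in $\B_r$ with a common polynomial bound has a subsequence which converges locally in $C^1$ to a function in $\B_r$.

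\section{Main results}

The first subsection describes the Euclidean configurations that we use and proves three estimates for them.
The second subsection moves these configurations to the sphere and corrects them to exact relations.
The third subsection applies this to lattices, draws the consequences for Prony's method, and compares them with sufficient conditions.

\subsection{Periodic sets and band-limited functions}

\begin{definition}\label{def:pattern}
A \emph{pattern} $(X,s)$ consists of a nonempty finite union $X\subset\R^m$ of translates of a lattice and a function $s\colon X\to\{-1,1\}$ which is invariant under this lattice.
It is \emph{$\rho$-admissible} if the following holds for all $r<\rho$ and $F\in\B_r$.
\begin{itemize}
\item[(A1)] If $F(x)=O(|x|^{-m-1})$, then $\sum_{x\in X}s(x)F(x)=0$.
\item[(A2)] If $JF=0$ on $X$, then $F=0$.
\end{itemize}
We write $\sigma$ for the smallest distance between two points of $X$, and $\sigma_\pm\ge\sigma$ for the smallest distance between two points of equal sign.
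\end{definition}

Condition (A1) is a Euclidean relation.
Condition (A2) will allow us to correct any small error by changing weights and positions.
In this subsection and the next, we fix a $\rho$-admissible pattern and a number $0<r<\rho$, and put
\begin{equation*}
 \eps:=(\rho-r)/3,\qquad a:=m+1.
\end{equation*}
The constants $C,C_1,C_2,C_3$ depend only on these data.
For $T\ge0$ we use the radial version of the window function of van der Maas \cite{vdM54},
\begin{equation*}
 k_T(x):=\cos\bigl(\eps\sqrt{|x|^2-T^2}\bigr).
\end{equation*}
It belongs to $\B_\eps$ by (F3), and it equals $\cosh(\eps\sqrt{T^2-|x|^2})$ for $|x|\le T$.
For $|x|\ge T$ we have $|x|\le T+\sqrt{|x|^2-T^2}$ and hence
\begin{equation}\label{eq:outside}
 |k_T(x)|\le1,\qquad|\nabla k_T(x)|\le\eps+\eps^2T.
\end{equation}

\begin{lemma}\label{lem:half}
Let $H\subset\R^m$ be an open half-space. If $f\in\B_r$ and $Jf=0$ on $X\cap H$, then $f=0$.
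\end{lemma}
\begin{proof}
Beurling's method of weak limits, cf.~\cite{OlUl12}, gives
\begin{equation}\label{eq:sampling}
 \sup_{\R^m}|F|\le C\sup_XJF\qquad\text{for all bounded }F\in\B_{r+2\eps}.
\end{equation}
Indeed, otherwise there are $F_j$ with $\sup|F_j|=1$ and $\sup_XJF_j\to0$.
After translation by periods, $|F_j(y_j)|\ge1/2$ for a bounded sequence $y_j$.
A subsequence then converges to a nonzero $F\in\B_{r+2\eps}$ with $JF=0$ on $X$, contrary to (A2).

Now let $g\in\B_\eps$ be a nonzero Schwartz function, so that $F:=fg\in\B_{r+\eps}$ is a Schwartz function too.
Let $y\in H$ have distance $T$ from the boundary of $H$, and apply \eqref{eq:sampling} to $F\,k_T(\cdot-y)$.
The points $x\in X$ with $|x-y|<T$ contribute nothing, and \eqref{eq:outside} applies to all others.
Thus
\begin{equation*}
 |F(y)|\cosh(\eps T)\le C(1+\eps+\eps^2T)\sup_{\R^m}JF.
\end{equation*}
On every line perpendicular to the boundary of $H$, the function $F$ therefore decays exponentially in one direction.
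By (F2) we get $F=0$, and $f=0$ follows by analyticity.
\end{proof}

The next lemma says that data from a large ball control a function up to a fixed distance outside this ball.

\begin{lemma}\label{lem:control}
For every $K\ge0$ there is $T_{\min}(K)\ge K+1$ with the following property.
Let $T\ge T_{\min}(K)$, $z\in X$, and $|y-z|\le T+K$.
If $f\in\B_r$ and $|f(x)|\le(1+|x-y|)^a$ for all $x$, then
\begin{equation*}
 |f(y)|\le\frac14+T\max_{x\in X\cap B(z,T-1)}Jf(x).
\end{equation*}
\end{lemma}
\begin{proof}
Otherwise there are counterexamples $T_j,z_j,y_j,f_j$ with $T_j\to\infty$.
They satisfy $1/4<|f_j(y_j)|\le1$ and $Jf_j\le1/T_j$ on $X\cap B(z_j,T_j-1)$.
Write $z_j=y_j+t_j\omega_j$ with $|\omega_j|=1$ and $0\le t_j\le T_j+K$.
After translating by periods and passing to a subsequence, we have $y_j\to y$, $\omega_j\to\omega$, and $f_j\to f\in\B_r$ locally in $C^1$, with $f(y)\ne0$.

Let $x$ satisfy $\beta:=(x-y)\cdot\omega>K+1$.
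The convex function $t\mapsto|x-y_j-t\omega_j|$ stays bounded at $t=0$ and equals $T_j+K-\beta+o(1)$ at $t=T_j+K$.
Hence $x\in B(z_j,T_j-1)$ for all large $j$.
It follows that $Jf$ vanishes at all points of $X$ in an open half-space, contrary to Lemma~\ref{lem:half}.
\end{proof}

We also need finitely supported versions of (A1) in which the weights are large and the error is bounded.

\begin{lemma}\label{lem:window}
There are functions $w_T\colon B(0,T)\to(0,\infty)$, $T\ge0$, with the following properties.
\begin{itemize}
\item[(i)] We have $w_T(0)\ge1$, and $w_T(x)$ is increasing in $T\ge|x|$. Moreover,
\begin{equation*}
 w_T(x)\ge(1+T)^{-2a}\cosh(\eps\sqrt T)\qquad\text{for }|x|\le T-1.
\end{equation*}
\item[(ii)] If $z\in X$, $f\in\B_r$, and $|f(x)|\le(1+|x-z|)^a$ for all $x$, then
\begin{equation*}
 \Bigl|\sum_{x\in X\cap B(z,T)}s(x)w_T(x-z)f(x)\Bigr|\le C_1,
\end{equation*}
where $C_1$ does not depend on $T$.
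\end{itemize}
\end{lemma}
\begin{proof}
Convolve $(1+|x|)^{-2a}$ with the square of a nonzero Schwartz function in $\B_{\eps/2}$.
A suitable multiple $h\in\B_\eps$ of the result satisfies
\begin{equation*}
 (1+|x|)^{-2a}\le h(x)\le C(1+|x|)^{-2a}.
\end{equation*}
Put $w_T:=hk_T$.
Then (i) holds, because $T^2-|x|^2\ge2T-1\ge T$ for $|x|\le T-1$.
The function $F:=(hk_T)(\cdot-z)f$ lies in $\B_{r+2\eps}$ and is $O(|x|^{-a})$.
By (A1), the sum in (ii) equals $-\sum_{x\in X\setminus B(z,T)}s(x)F(x)$.
By \eqref{eq:outside}, its modulus is at most $C\sum_{x\in X}(1+|x-z|)^{-a}\le C_1$.
\end{proof}

\subsection{Spherical polynomials and exact relations}

In this subsection we work on the sphere $S$ of radius $n/r$ and regard $\Pi_n$ as a space of functions on $S$.
The local size of $p\in\Pi_n$ is measured by Peetre's maximal function
\begin{equation*}
 p^*(y):=\max_{u\in S}\frac{|p(u)|}{(1+\dist(u,y))^a}.
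\end{equation*}
The triangle inequality gives
\begin{equation}\label{eq:slow}
 p^*(y)\le(1+\dist(y,y'))^a\,p^*(y').
\end{equation}
If $\gamma$ is a great circle parametrized by arc length, then $p\circ\gamma$ is a trigonometric polynomial of exponential type at most $r$, and $|p(\gamma(t))|\le(1+|t|)^ap^*(\gamma(0))$.
By (F1), Cauchy's estimates, and \eqref{eq:slow}, the gradient and the operator norm of the Riemannian Hessian satisfy
\begin{equation}\label{eq:bernstein}
 |\nabla p|,\ \|\nabla^2p\|\le C_2\,p^*(u)\qquad\text{on }B(u,1).
\end{equation}

A \emph{chart} with center $e\in S$ is a map $\varphi=\exp_e\circ\,U$, where $U$ is a linear isometry from $\R^m$ onto the tangent space at $e$.
Charts do not increase distances, so $J(p\circ\varphi)\le(Jp)\circ\varphi$.
On any fixed ball $B(0,L)$ and for large $n$, a chart is a diffeomorphism onto the cap $B(e,L)$.
The metric it induces on this ball converges to the Euclidean metric, with all derivatives, as $n\to\infty$.

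\begin{lemma}\label{lem:transfer}
Let $L,\eta>0$ and let $n$ be sufficiently large.
For every chart $\varphi$, every $y\in B(0,L)$, and every $p\in\Pi_n$ with $p^*(\varphi(y))=1$, there is $f\in\B_r$ such that
\begin{equation*}
 |f(x)|\le(1+|x-y|)^a\ \text{ on }\R^m,\qquad J(f-p\circ\varphi)\le\eta\ \text{ on }B(0,L).
\end{equation*}
\end{lemma}
\begin{proof}
Suppose that there are counterexamples $\varphi_j,y_j,p_j$ with $n_j\to\infty$.
The functions $F_j(x):=p_j(\varphi_j(x+y_j))$ are bounded by $(1+|x|)^a$.
By \eqref{eq:slow} and \eqref{eq:bernstein}, their first and second derivatives are locally uniformly bounded.
So a subsequence converges locally in $C^1$ to a function $F$ with $|F(x)|\le(1+|x|)^a$.

Fix a line $x_0+t\omega$ with $|\omega|=1$.
Let $\gamma_j$ be the great circle which starts at $\varphi_j(x_0+y_j)$ in the direction corresponding to $\omega$.
In the coordinates $x\mapsto\varphi_j(x+y_j)$, these circles converge to the line locally uniformly.
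Hence $p_j(\gamma_j(t))\to F(x_0+t\omega)$ for real $t$.
By (F1) and Montel's theorem, the limit is entire of exponential type at most $r$.
Thus $F\in\B_r$ by (F3), and $f=F(\cdot-y_j)$ has the required properties for large $j$, a contradiction.
\end{proof}

We now assemble an approximate relation on the whole sphere.
The difficulty lies at the places where several grains meet, since the weights of Lemma~\ref{lem:window} are large only inside large balls.
We therefore cut the grains out of overlapping caps in a fixed order, as is done in \cite{CKR05} for a different purpose.
Near every point, one of the grains then contains a sufficiently large ball.

\begin{lemma}\label{lem:grains}
Let $\delta,\theta\in(0,1/2)$ and let $n$ be sufficiently large.
There are a nonempty finite set $\Omega_0\subset S$ and real weights $c_u$, $u\in\Omega_0$, with $|c_u|\ge1$ such that the following holds for the norm $\|p\|_*:=\sum_{u\in\Omega_0}p^*(u)$.
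\begin{itemize}
\item[(i)] Distinct points of $\Omega_0$ have distance at least $(1-\delta)\sigma$, and at least $(1-\delta)\sigma_\pm$ if their weights have equal sign.
\item[(ii)] $\bigl|\sum_{u\in\Omega_0}c_up(u)\bigr|\le(C_1+1)\|p\|_*$ for all $p\in\Pi_n$.
\item[(iii)] $\|p\|_*\le\theta\sum_{u\in\Omega_0}|c_u|^{1/2}Jp(u)$ for all $p\in\Pi_n$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: Scales.}
For large $n$, a subset of $S$ with mutual distances at least $\sigma/2$ has at most $C(1+t)^m$ points in any cap of radius $t$.
Since $a=m+1$, every such set $\Omega_0$ satisfies
\begin{equation}\label{eq:sum}
 \sum_{y\in\Omega_0}(1+\dist(u,y))^{-a}\le C_3,\qquad u\in S.
\end{equation}
Choose $T_*$ such that
\begin{equation}\label{eq:Tstar}
 2C_3\,T(1+3T)^a\le\theta\,(1+T)^{-a}\cosh^{1/2}(\eps\sqrt T)\qquad\text{for all }T\ge T_*.
\end{equation}
Choose $b\ge\sigma_\pm$ such that every ball of radius $b$ in $\R^m$ meets $X$.
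Put $\nu:=5^m$, $K_0:=0$, and
\begin{equation*}
 T_k:=\max\{T_*,T_{\min}(K_k+2b)\},\qquad K_{k+1}:=K_k+2T_k+3b,\qquad k=0,\dots,\nu-1.
\end{equation*}
Finally let $L:=K_\nu$.
None of these numbers depends on $n$.

\emph{Step 2: Points and weights.}
Let $e_1,\dots,e_I$ be a maximal subset of $S$ with mutual distances at least $L$, so that the caps $B(e_i,L)$ cover $S$.
Let $\varphi_i$ be a chart with center $e_i$.
Define the grains and the points by
\begin{equation*}
 G_i:=\{x\in B(0,L):\dist(\varphi_i(x),e_j)>L+b\text{ for all }j<i\},\qquad
 \Omega_0:=\bigcup_{i=1}^I\varphi_i(X\cap G_i).
\end{equation*}
For $z\in X\cap G_i$, let $T(i,z)$ be the largest $T\in\{0,T_0,\dots,T_{\nu-1}\}$ with $B(z,T)\subset G_i$.
The point $u=\varphi_i(x)$, $x\in X\cap G_i$, receives the weight
\begin{equation*}
 c_u:=s(x)\sum_{\substack{z\in X\cap G_i\\|x-z|\le T(i,z)}}w_{T(i,z)}(x-z).
\end{equation*}
All terms of this sum are positive, and the term $z=x$ shows that $|c_u|\ge1$.
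The images of different grains have distance at least $b\ge\sigma_\pm$.
Within one grain, the chart shrinks distances at most by the factor $1-\delta$ when $n$ is large.
This proves (i).

\emph{Step 3: Proof of (ii).}
Changing the order of summation gives
\begin{equation*}
 \sum_{u\in\Omega_0}c_up(u)=\sum_{i=1}^I\ \sum_{z\in X\cap G_i}\ \sum_{x\in X\cap B(z,T(i,z))}s(x)w_{T(i,z)}(x-z)\,p(\varphi_i(x)).
\end{equation*}
The total weight in each innermost sum is bounded by a number $W$ which does not depend on $n$.
For $p\ne0$, apply Lemma~\ref{lem:transfer} with $\eta=1/W$ and $y=z$ to $p/p^*(\varphi_i(z))$, and then Lemma~\ref{lem:window}(ii).
This bounds the modulus of the innermost sum by $(C_1+1)p^*(\varphi_i(z))$, and (ii) follows.

\emph{Step 4: A large ball near every point.}
Let $y\in S$.
For $k=0,\dots,\nu$, let $i_k$ be the smallest index $i$ with $\dist(y,e_i)\le L+K_k$.
Then $i_0\ge\dots\ge i_\nu$.
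By comparison of volumes, at most $\nu$ centers lie in $B(y,2L)$.
Hence $i_k=i_{k+1}=:i$ for some $k<\nu$.
This means that
\begin{equation*}
 y=\varphi_i(\xi)\ \text{ with }|\xi|\le L+K_k,\qquad\dist(y,e_j)>L+K_{k+1}\ \text{ for all }j<i.
\end{equation*}
Take the point of $B(0,L-T_k-b)$ nearest to $\xi$, and a point $z\in X$ within distance $b$ of it.
Then
\begin{equation*}
 B(z,T_k)\subset B(0,L),\qquad|\xi-z|\le T_k+K_k+2b.
\end{equation*}
Every $x\in B(z,T_k)$ satisfies
\begin{equation*}
 \dist(\varphi_i(x),y)\le2T_k+K_k+2b=K_{k+1}-b\le3T_k.
\end{equation*}
In particular $\dist(\varphi_i(x),e_j)>L+b$ for $j<i$.
Thus $B(z,T_k)\subset G_i$, the set $\Omega_0$ is nonempty, and $T(i,z)\ge T_k$.
By Lemma~\ref{lem:window}(i) and \eqref{eq:Tstar}, every point $u\in U_y:=\varphi_i(X\cap B(z,T_k-1))$ satisfies
\begin{equation}\label{eq:large}
 T_k\le\frac{\theta}{2C_3}\cdot\frac{|c_u|^{1/2}}{(1+\dist(u,y))^a}.
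\end{equation}

\emph{Step 5: Proof of (iii).}
Let $p\ne0$.
Apply Lemma~\ref{lem:transfer} on $B(0,2L)$ with $\eta=1/(4+4L)$ to $p/p^*(y)$ at the point $\xi$, and then Lemma~\ref{lem:control} with $K=K_k+2b$ and $T=T_k$.
Since $1/4+\eta+T_k\eta\le1/2$, this and \eqref{eq:large} give
\begin{equation*}
 |p(y)|\le\frac12p^*(y)+T_k\max_{u\in U_y}Jp(u)
 \le\frac12p^*(y)+\frac{\theta}{2C_3}\sum_{u\in\Omega_0}\frac{|c_u|^{1/2}Jp(u)}{(1+\dist(u,y))^a}.
\end{equation*}
Divide by $(1+\dist(y,y'))^a$ and take the maximum over $y\in S$.
By \eqref{eq:slow} and the triangle inequality,
\begin{equation*}
 p^*(y')\le\frac12p^*(y')+\frac{\theta}{2C_3}\sum_{u\in\Omega_0}\frac{|c_u|^{1/2}Jp(u)}{(1+\dist(u,y'))^a}.
\end{equation*}
Summing over $y'\in\Omega_0$ and using \eqref{eq:sum} proves (iii).
\end{proof}

The constant in (ii) does not depend on $\theta$.
This is what allows us to remove the error completely.

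\begin{thm}\label{thm:exact}
Let $(X,s)$ be a $\rho$-admissible pattern in $\R^m$ and let $0<\rho'<\rho$.
For all sufficiently large $n$, there are a nonempty finite set $\Omega\subset\Sph^m$ and a relation of degree $n$ on $\Omega$ without zero entries such that
\begin{equation*}
 \sep(\Omega)>\frac{\rho'\sigma}{n},\qquad\sep(\Omega^+),\ \sep(\Omega^-)>\frac{\rho'\sigma_\pm}{n},
\end{equation*}
where $\Omega^+$ and $\Omega^-$ are the sets on which the relation is positive and negative.
Moreover, no nonzero $p\in\Pi_n$ satisfies $Jp=0$ on $\Omega$.
\end{thm}
\begin{proof}
Choose $r\in(\rho',\rho)$ and $\delta\in(0,1/2)$ with $r(1-\delta-2\delta/\sigma)>\rho'$.
Take $\Omega_0\subset S$ and $c$ from Lemma~\ref{lem:grains} with $\theta:=\delta/(C_1+C_2+2)$, and put $\tau:=(\sum_u|c_u|^{1/2})^{-1}$.
For $p\in\Pi_n$ and $u\in\Omega_0$ let
\begin{equation*}
 \alpha_u:=\frac{\delta\,p(u)}{\tau+|p(u)|},\qquad v_u:=\frac{\delta\,\nabla p(u)}{\tau+|\nabla p(u)|},
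\end{equation*}
and define new weights and points by
\begin{equation*}
 c_u':=c_u+|c_u|^{1/2}\alpha_u,\qquad u':=\exp_u\bigl(\sgn(c_u)|c_u|^{-1/2}v_u\bigr).
\end{equation*}
Then $c_u'$ is nonzero and has the sign of $c_u$, and $\dist(u,u')\le\delta|c_u|^{-1/2}\le\delta$.
Fix an inner product on $\Pi_n$ and define a continuous map $\Phi\colon\Pi_n\to\Pi_n$ by
\begin{equation*}
 \langle\Phi(p),P\rangle=\sum_{u\in\Omega_0}c_u'P(u'),\qquad P\in\Pi_n.
\end{equation*}

We show that $\Phi$ has a zero.
Taylor's formula along the geodesic from $u$ to $u'$ and \eqref{eq:bernstein} give
\begin{equation*}
 \Bigl|c_u'p(u')-c_up(u)-|c_u|^{1/2}\bigl(\alpha_up(u)+v_u\cdot\nabla p(u)\bigr)\Bigr|\le2\delta^2C_2\,p^*(u)\le C_2\,p^*(u).
\end{equation*}
Since $t^2/(\tau+t)\ge t-\tau$ for $t\ge0$, we have $\alpha_up(u)+v_u\cdot\nabla p(u)\ge\delta(Jp(u)-2\tau)$.
For $\|p\|_*=1$, Lemma~\ref{lem:grains}(ii) and (iii) therefore yield
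\begin{equation*}
 \langle\Phi(p),p\rangle\ge\frac\delta\theta-2\delta-(C_1+1)-C_2=1-2\delta>0.
\end{equation*}
If $\Phi$ had no zero, the map $p\mapsto-\Phi(p)/\|\Phi(p)\|_*$ would have a fixed point in the unit ball by Brouwer's theorem.
This point would satisfy $\|p\|_*=1$ and $\langle\Phi(p),p\rangle<0$, which is impossible.

At a zero of $\Phi$, the weights $c_u'$ form a relation of degree $n$ on the points $u'$.
These points have mutual distances at least $(1-\delta)\sigma-2\delta$, and at least $(1-\delta)\sigma_\pm-2\delta$ for equal signs.
Scaling by $r/n$ gives a set $\Omega\subset\Sph^m$ with the stated separation.

Finally, suppose that $P\in\Pi_n$ satisfies $JP(u')=0$ for all $u$.
Then $JP(u)\le2C_2\delta|c_u|^{-1/2}P^*(u)$ by \eqref{eq:bernstein}.
Lemma~\ref{lem:grains}(iii) gives $\|P\|_*\le2C_2\delta\theta\|P\|_*\le\frac12\|P\|_*$, so $P=0$.
\end{proof}

\subsection{Lattices and parameters on the sphere}

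We return to the unit sphere and exhibit admissible patterns.
The first one generalizes the checkerboard signs on $\Z^2$.
The second one consists of two interlaced hexagonal lattices, as in \cite{ChMo21}.

\begin{lemma}\label{lem:patterns}
\begin{itemize}
\item[(i)] Let $\Lambda\subset\R^m$ be a lattice such that $\Lambda^*$ contains a vector $v$ of length $\sqrt2\,\lambda(\Lambda^*)$.
Then $X=\Lambda$ with $s(x)=(-1)^{v\cdot x}$ is $\rho$-admissible for $\rho=\sqrt2\,\pi\lambda(\Lambda^*)$.
\item[(ii)] Let $\Lambda\subset\R^2$ be the hexagonal lattice with $\lambda(\Lambda)=1$, and let $2x_0$ be one of its shortest vectors.
Then $X=\Lambda\cup(\Lambda+x_0)$, with sign $1$ on $\Lambda$ and $-1$ on $\Lambda+x_0$, is $\rho$-admissible for $\rho=4\pi/\sqrt3$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\lambda:=\lambda(\Lambda^*)$.
It suffices to check (A2) for Schwartz functions $F$, since we may multiply by a nonzero Schwartz function of small bandwidth.
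For fixed $\xi\in\R^m$ let
\begin{equation*}
 A:=\{k\in\Lambda^*:|\xi+2\pi k|\le r\},\qquad\beta_k:=\hat F(\xi+2\pi k).
\end{equation*}
If $JF=0$ on $\Lambda$, then Poisson's summation formula for $F$ and $\nabla F$ gives
\begin{equation}\label{eq:affine}
 \sum_{k\in A}\beta_k=0,\qquad\sum_{k\in A}\beta_k\,k=0.
\end{equation}
For (A2) we have to show that $\beta=0$.

(i) For $k\in\Lambda^*\setminus\{0,v\}$ we have $2|k-v/2|^2+\lambda^2=|k|^2+|k-v|^2\ge2\lambda^2$.
Hence $2\pi|k-v/2|\ge\rho$ for all $k\in\Lambda^*$, and (A1) follows from Poisson's formula.
The vectors $\xi+2\pi k$, $k\in A$, have length at most $r$ and mutual distances at least $\sqrt2\,\rho$.
Their pairwise inner products are thus at most $r^2-\rho^2<0$.
If they were affinely dependent, some vector would be a convex combination of each of two disjoint subsets, and its squared length would be negative.
So \eqref{eq:affine} forces $\beta=0$.

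(ii) Here $\lambda=2/\sqrt3$ and $\rho=2\pi\lambda$.
By Poisson's formula, the sums of $F$ over $\Lambda$ and over $\Lambda+x_0$ both equal $\hat F(0)/\det\Lambda$, which proves (A1).
The set $A$ has diameter less than $2\lambda$.
So no three of its points are collinear, and no two are congruent modulo $2\Lambda^*$.
Suppose that $\beta\ne0$.
Then $A$ has four points, one in each class modulo $2\Lambda^*$.
The solutions of \eqref{eq:affine} are the multiples of $\beta$, and $\beta$ has no zero entry.
Since $JF=0$ also on $\Lambda+x_0$, the vector $(\beta_k\e^{2\pi\ii k\cdot x_0})_{k\in A}$ solves \eqref{eq:affine} too.
Hence $\e^{2\pi\ii k\cdot x_0}$ is constant on $A$.
This is impossible, because it is a nontrivial character of $\Lambda^*/2\Lambda^*$.
\end{proof}

\begin{thm}\label{thm:rank}
Let $\Lambda\subset\R^m$ be a lattice whose dual contains a vector of length $\sqrt2\,\lambda(\Lambda^*)$, and let
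\begin{equation*}
 0<\kappa<\kappa(\Lambda):=\sqrt2\,\pi\,\lambda(\Lambda)\lambda(\Lambda^*).
\end{equation*}
For all sufficiently small $q>0$ there is a $q$-separated set $\Omega\subset\Sph^m$ such that, for every $n\le n_q:=\lfloor\kappa/q\rfloor$,
\begin{equation*}
 \rank Y_n(\Omega)\le|\Omega|-\dim\Pi_k,\qquad k:=\min\{n_q-n,\lfloor n_q/2\rfloor\}.
\end{equation*}
On $\Sph^2$ this applies to every $0<\kappa<\sqrt2\,\pi$, and $\dim\Pi_k=(k+1)^2$.
\end{thm}
\begin{proof}
Apply Theorem~\ref{thm:exact} in degree $n_q$ to the pattern of Lemma~\ref{lem:patterns}(i), with $\sigma=\lambda(\Lambda)$ and $\rho'=\kappa/\sigma$.
We obtain a set $\Omega$ with $\sep(\Omega)>\kappa/n_q\ge q$ and a relation $c$ of degree $n_q$ without zero entries.
For every $g\in\Pi_k$, the vector $(c_ug(u))_{u\in\Omega}$ is a relation of degree $n$.
If this vector is zero, then $g^2\in\Pi_{n_q}$ satisfies $J(g^2)=0$ on $\Omega$, and so $g=0$.
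The space of relations of degree $n$ thus has dimension at least $\dim\Pi_k$.
For the last statement take $\Lambda=\Z^2$.
\end{proof}

Each unit of rank deficiency gives a spurious point for Prony's method.

\begin{corollary}\label{cor:prony}
In the situation of Theorem~\ref{thm:rank}, for every $n\le n_q$ there is a subset $\Omega'\subset\Omega$ with $|\Omega\setminus\Omega'|\ge\dim\Pi_k\ge1$ such that every Dirac ensemble with support $\Omega'$ and nonzero real coefficients satisfies
\begin{equation*}
 \V(\ker\tilde H_n)\supset\Omega.
\end{equation*}
Every sum of squares of polynomials in $\Pi_n$ which vanishes on $\Omega'$ vanishes on all of $\Omega$.
In particular, the polynomial $p$ defined for $\Omega'$ as in \cite[Cor.~3.15]{KMO} attains its maximum $1$ also on $\Omega\setminus\Omega'$.
\end{corollary}
\begin{proof}
Choose $\Omega'$ such that its rows form a basis of the row space of $Y_n(\Omega)$.
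Then every polynomial in $\Pi_n$ which vanishes on $\Omega'$ vanishes on $\Omega$.
Since $Y_n(\Omega')^\top D$ is injective, we have $\ker\tilde H_n=\ker Y_n(\Omega')$.
This proves the first two claims.
The last one follows because $1-p$ is by construction a sum of squares of polynomials in $\ker Y_n(\Omega')$.
\end{proof}

The second pattern gives a limit for every reconstruction method.

\begin{thm}\label{thm:two}
Let $0<\kappa<4\pi/\sqrt3$.
For all sufficiently small $q>0$, there are two probability measures on $\Sph^2$ with disjoint supports, each of them finite and $q$-separated, whose moments agree up to degree $\lfloor\kappa/q\rfloor$.
\end{thm}
\begin{proof}
Apply Theorem~\ref{thm:exact} to the pattern of Lemma~\ref{lem:patterns}(ii), for which $\sigma_\pm=1$.
The positive and the negative part of the relation have the same moments.
In particular they have the same total mass, and we divide by it.
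\end{proof}

To judge these bounds, we record two sufficient conditions with short proofs.
The constant in the first is that of Marzo and Pridhnani \cite{MaPr14}.
The second uses the test function of Yudin \cite{Yu97}.
For $m=2$ its constant corresponds to the Rayleigh limit, cf.~\cite{Ho25} for the torus.

\begin{lemma}\label{lem:upper}
Let $\kappa>0$ be fixed, let $\ell$ be sufficiently large, and let $\ell q\ge\kappa$.
\begin{itemize}
\item[(i)] If $\kappa>2j_{m/2-1}$, then $\rank Y_\ell(\Omega)=|\Omega|$ for every $q$-separated $\Omega\subset\Sph^m$.
\item[(ii)] If $\kappa>2j_{m/2}$, then two real measures on $\Sph^m$ with $q$-separated supports and the same moments up to degree $\ell$ are equal.
\end{itemize}
\end{lemma}
\begin{proof}
Let $P$ be the zonal harmonic of degree $\ell$ as a function of the angle, with $P(0)=1$.
It satisfies $-\Delta P=EP$ with $E=\ell(\ell+m-1)$.
Let $\vartheta$ be its first zero and $\vartheta'$ its first positive critical point.
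Then $P$ decreases on $[0,\vartheta']$ and $P(\vartheta')<0$.
By \cite[Thm.~8.1.2]{Sz75}, $\ell\vartheta\to j_{m/2-1}$ and $\ell\vartheta'\to j_{m/2}$.
Let $\mu$ be a finitely supported measure which annihilates $\Pi_\ell$, and let $\phi$ be Lipschitz.
The function $g:=\int\phi(\dist(\cdot,x))\dd\mu(x)$ is orthogonal to $\Pi_\ell$ by the Funk--Hecke formula.
Hence
\begin{equation}\label{eq:rayleigh}
 \int|\nabla g|^2\ge E\int g^2,\qquad\text{with equality only for }g=0.
\end{equation}

(i) We have $q>2\vartheta$. Let $\mu$ be given by a relation on $\Omega$, and take $\phi=P$ on $[0,\vartheta]$ and $\phi=0$ elsewhere.
Then $g$ is a sum of Dirichlet eigenfunctions of disjoint caps with eigenvalue $E$.
Equality holds in \eqref{eq:rayleigh}, so $g=0$ and $\mu=0$.

(ii) We have $q>2\vartheta'$. Let $\mu=\sum_xa_x\delta_x-\sum_yb_y\delta_y$ be the difference of the two measures, with nonzero coefficients.
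Take $\phi=P-P(\vartheta')$ on $[0,\vartheta']$ and $\phi=0$ elsewhere.
This function is $C^1$, and $(\Delta+E)\phi$ is a positive multiple of the indicator function of $[0,\vartheta']$.
The kernel
\begin{equation*}
 \psi(x,y):=\int_{B(y,\vartheta')}\phi(\dist(z,x))\dd z
\end{equation*}
is symmetric and nonnegative, vanishes for $\dist(x,y)\ge2\vartheta'$, and has a constant value $\psi_0>0$ on the diagonal.
By \eqref{eq:rayleigh} we have $\iint\psi\dd\mu\dd\mu\le0$, that is,
\begin{equation*}
 \sum_{x,y}\psi(x,y)(a_x-b_y)^2+\sum_xa_x^2\Bigl(\psi_0-\sum_y\psi(x,y)\Bigr)+\sum_yb_y^2\Bigl(\psi_0-\sum_x\psi(x,y)\Bigr)\le0.
\end{equation*}
The caps of radius $\vartheta'$ around the points of either support are disjoint.
So all terms are nonnegative, and therefore zero.
The second sum shows that each cap $B(x,\vartheta')$ is covered by the disjoint closed caps $B(y,\vartheta')$.
Being connected, it lies in one of them, and then $x=y$.
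By symmetry the supports agree, and the first sum shows that the coefficients agree.
\end{proof}

By Lemma~\ref{lem:upper}(i) and \cite[Lem.~3.12]{KMO}, which states that $\rank Y_{n-1}=|\Omega|$ implies $\V(\ker Y_n)=\Omega$, Prony's method succeeds for large $n$ when $nq$ exceeds a fixed number above $2j_{m/2-1}$.

\begin{example}\label{ex:table}
Let $\Delta_m$ be the sphere packing density of $\R^m$ and $V_m$ the volume of the unit ball.
The largest $q$-separated subset of $\Sph^m$ has asymptotically $\Delta_m|\Sph^m|V_m^{-1}(2/q)^m$ points, and $\dim\Pi_n\sim|\Sph^m|V_m(n/2\pi)^m$.
So the dimension count forces a rank deficiency only up to the constant $nq=4\pi(\Delta_m/V_m^2)^{1/m}$.
The density $\Delta_m$ is known for $m=2,3,8,24$, see \cite{CoSl99,Ha05,Vi17,CKMRV17}.

In these dimensions we take for $\Lambda$ the square lattice, the body-centered cubic lattice $D_3^*$, the lattice $E_8$, and the Leech lattice, in their usual normalizations \cite{CoSl99}.
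Their duals have minimal squared lengths $1,2,2,4$ and contain vectors of squared lengths $2,4,4,8$, respectively.
The table lists the resulting constants for $nq$, rounded to two decimals.
\begin{center}
\begin{tabular}{c|cc|c|cc}
 &\multicolumn{2}{c|}{Prony's method can fail below}&uniqueness above&\multicolumn{2}{c}{Prony's method succeeds above}\\
$m$&dimension count&$\kappa(\Lambda)$&$j_{m/2}$&$2j_{m/2-1}$&$2.5\pi(m+1)$\\\hline
$2$&$3.81$&$\sqrt2\,\pi=4.44$&$3.83$&$4.81$&$23.56$\\
$3$&$4.38$&$\sqrt3\,\pi=5.44$&$4.49$&$6.28$&$31.42$\\
$8$&$7.46$&$2\sqrt2\,\pi=8.89$&$7.59$&$12.76$&$70.69$\\
$24$&$16.30$&$4\sqrt2\,\pi=17.77$&$16.70$&$31.18$&$196.35$
\end{tabular}
\end{center}
The uniqueness column is Lemma~\ref{lem:upper}(ii) with $\ell=2n$, the degree of the moments in $\tilde H_n$.
In each row it lies strictly between the dimension count and $\kappa(\Lambda)$.
\end{example}

\begin{corollary}\label{cor:gap}
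Let $m\in\{2,3,8,24\}$, let $\Lambda$ be as in Example~\ref{ex:table}, and let $j_{m/2}<\kappa_0<\kappa_1<\kappa(\Lambda)$.
If $q$ is sufficiently small and $\kappa_0\le nq\le\kappa_1$, then the moments up to degree $2n$ distinguish all real measures on $\Sph^m$ with $q$-separated support.
Nevertheless, there is a positive measure of this kind for which $\V(\ker\tilde H_n)$ is strictly larger than the support.
\end{corollary}
\begin{proof}
Combine Lemma~\ref{lem:upper}(ii) for $\ell=2n$ and $\kappa=2\kappa_0$ with Corollary~\ref{cor:prony} for $\kappa=\kappa_1$.
\end{proof}

\begin{remark}
On $\Sph^2$, the matrices of Theorem~\ref{thm:rank} can be far from square.
For $\kappa$ close to $\sqrt2\,\pi$, small $q$, and $n=n_q$, the packing bound gives $|\Omega|<\frac34\dim\Pi_n$, since $4/(\sqrt3\,\pi)<3/4$.
\end{remark}

\section{Summary}

Admissible periodic patterns in $\R^m$ give rise to exact relations on $\Sph^m$, with no asymptotic loss in the product of degree and separation.
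On $\Sph^2$ and for $q\to0$, the optimal constant in the condition on $nq$ for Prony's method therefore lies between $\sqrt2\,\pi\approx4.44$ and $2j_0\approx4.81$.
The method thus needs moments up to a degree between $8.88/q$ and $9.62/q$ in the worst case.
The degree needed to distinguish all $q$-separated measures is smaller and lies between $7.25/q$ and $7.67/q$.
We leave open whether $\sqrt2\,\pi$ is the optimal constant, and how small $q$ has to be for the construction to work.

\begin{thebibliography}{99}

\bibitem{Bo54} R.~P. Boas. \emph{Entire Functions}. Academic Press, 1954.

\bibitem{BRV13} A.~Bondarenko, D.~Radchenko, and M.~Viazovska. Optimal asymptotic bounds for spherical designs. \emph{Ann. of Math.}, 178:443--452, 2013.

\bibitem{BRV15} A.~Bondarenko, D.~Radchenko, and M.~Viazovska. Well-separated spherical designs. \emph{Constr. Approx.}, 41:93--112, 2015.

\bibitem{CKR05} G.~Calinescu, H.~Karloff, and Y.~Rabani. Approximation algorithms for the 0-extension problem. \emph{SIAM J. Comput.}, 34:358--372, 2005.

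\bibitem{ChMo21} S.~Chen and A.~Moitra. Algorithmic foundations for the diffraction limit. In \emph{Proc. STOC}, 2021. arXiv:2004.07659.

\bibitem{CKMRV17} H.~Cohn, A.~Kumar, S.~D. Miller, D.~Radchenko, and M.~Viazovska. The sphere packing problem in dimension 24. \emph{Ann. of Math.}, 185:1017--1033, 2017.

\bibitem{CoSl99} J.~H. Conway and N.~J.~A. Sloane. \emph{Sphere Packings, Lattices and Groups}. Springer, third edition, 1999.

\bibitem{Ha05} T.~C. Hales. A proof of the Kepler conjecture. \emph{Ann. of Math.}, 162:1065--1185, 2005.

\bibitem{Ho25} M.~Hockmann. Analysis of the sparse super resolution limit using the Cram\'er--Rao lower bound. \emph{IEEE Trans. Inform. Theory}, 71, 2025.

\bibitem{Ku09} S.~Kunis. A note on stability results for scattered data interpolation on Euclidean spheres. \emph{Adv. Comput. Math.}, 30:303--314, 2009.

\bibitem{KMPO} S.~Kunis, H.~M. M\"oller, T.~Peter, and U.~von der Ohe. Prony's method under an almost sharp multivariate Ingham inequality. \emph{J. Fourier Anal. Appl.}, 24:1306--1318, 2018. arXiv:1705.11017.

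\bibitem{KMO} S.~Kunis, H.~M. M\"oller, and U.~von der Ohe. Prony's method on the sphere. arXiv:1603.02020, 2016.

\bibitem{Ma07} J.~Marzo. Marcinkiewicz--Zygmund inequalities and interpolation by spherical harmonics. \emph{J. Funct. Anal.}, 250:559--587, 2007.

\bibitem{MaPr14} J.~Marzo and B.~Pridhnani. Sufficient conditions for sampling and interpolation on the sphere. \emph{Constr. Approx.}, 40:241--257, 2014. arXiv:1302.6730.

\bibitem{OlUl12} A.~Olevskii and A.~Ulanovskii. On multi-dimensional sampling and interpolation. \emph{Anal. Math. Phys.}, 2:149--170, 2012.

\bibitem{Sz75} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. Amer. Math. Soc., fourth edition, 1975.

\bibitem{vdM54} G.~J. van der Maas. A simplified calculation for Dolph--Tchebycheff arrays. \emph{J. Appl. Phys.}, 25:121--124, 1954.

\bibitem{Vi17} M.~Viazovska. The sphere packing problem in dimension 8. \emph{Ann. of Math.}, 185:991--1015, 2017.

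\bibitem{Yu97} V.~A. Yudin. Lower bounds for spherical designs. \emph{Izv. Math.}, 61:673--683, 1997.

\bibitem{Designs26} Spherical $t$-designs on $\Sph^2$ for every $N\ge(\frac{4}{\pi\sqrt3}+o(1))t^2$. Preprint, arXiv:2612.32057, 2026.

\end{thebibliography}
\end{document}
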